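# From Local to Global Consecutive Ones: Large Submatrices in the Absence of Small Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every $t$ columns of a 0/1-matrix with $n$ columns have the Consecutive Ones Property (C1P). How many columns can be kept, together with all rows, so that the C1P holds? For $t=3$ the answer can be as small as three. For every fixed $t\ge4$ we show that the worst-case answer is $n^{\alpha_t+o(1)}$ with $0<\alpha_t<1$, and that $1-\alpha_t=(1+o(1))/(t\ln t)$ as $t\to\infty$. If $t$ grows with $n$ so that $t\ln t/\ln n\to\lambda\in(0,\infty)$, then the guaranteed fraction of columns tends to $e^{-1/\lambda}$. For matrices with at most $\Delta$ ones per row and $n\ge7\Delta^3$, the answer is $\Theta(n/\Delta)$ for $t=4,5$ and $n/\Delta^{1-\alpha_t+o(1)}$ for fixed $t\ge6$. We bound the individual exponents $\alpha_t$ but do not determine them.

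## 1 Introduction

A 0/1-matrix has the *Consecutive Ones Property (C1P)* if its columns can be ordered so that the 1's of each row form an interval. The property can be recognized in linear time [4], and Tucker [14] characterized it by an infinite list of forbidden submatrices. Finding a largest set of columns with the C1P is NP-hard [9].

Dom, Guo, and Niedermeier [7] attack this problem by first destroying the small forbidden submatrices. They consider $(*,\Delta)$-*matrices*, which have at most $\Delta$ ones per row. Their Theorem 4 lists Tucker matrices with at most $\max\{\Delta+2,6\}$ columns whose absence forces every component to have the circular ones property. The size of the excluded matrices thus grows with $\Delta$. We ask what is gained when this size is independent of the number of ones.

Call a matrix *$t$-local* if every set of at most $t$ columns has the C1P. Equivalently, it contains no Tucker matrix with at most $t$ columns. Let $\operatorname{opt}(M)$ be the largest number of columns of $M$ that together have the C1P. We study

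$$f_t(n)=\min\{\operatorname{opt}(M): M\text{ is }t\text{-local and has }n\text{ columns}\},$$

as well as $f_t(n,\Delta)$, the same minimum over $(*,\Delta)$-matrices.

We know of no earlier study of these functions. The closest structural work, besides [7], is Safe's forbidden submatrix characterization of the circular ones property [12], and the analysis of graphs without small obstructions by van 't Hof and Villanger [15] and by Cao and Marx [5]. The latter two papers aim at optimal deletion sets, and they do not ask how much of the input must survive. Forbidden submatrices are known to force large constant submatrices in many cases [10, 13], but there one may also discard rows. Questions like ours have been studied for metric spaces [1].

The limit $\alpha_t=\lim_{n\to\infty}\log f_t(n)/\log n$ exists (Theorem 2). Our main results are the following.

1. For every $t\ge6$,
$$\frac{\log(t-4)}{\log(t-3)}\le\alpha_t\le\frac{\log t}{\log(t+1)}.$$
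Hence $1-\alpha_t=(1+o(1))/(t\ln t)$. The lower bound is attained by a polynomial-time algorithm.
2. If $t\ln t/\ln n\to\lambda\in(0,\infty)$, then $f_t(n)/n\to e^{-1/\lambda}$. So a constant fraction of the columns is guaranteed once $t$ reaches the order $\log n/\log\log n$.
3. Polynomial growth begins exactly at $t=4$. We have $f_3(n)=3$ for $n\ge3$, whereas $n^{1/400}\le f_4(n)\le3\lceil\sqrt n\,\rceil$. Moreover, $\alpha_5\le2/3$.
4. Sparse matrices have a second threshold, at $t=6$. For $t\in\{4,5\}$ and $n\ge7\Delta^3$, we have $f_t(n,\Delta)=\Theta(n/\Delta)$. For $t\ge6$ and $n\ge\Delta$, we have $f_t(n,\Delta)=\Theta(nf_t(\Delta)/\Delta)$.

We borrow several ideas. The proof for $t=4$ adapts blockades and iterative sparsification from work on the Erdős–Hajnal conjecture, see [11]. Product constructions and inductions on weighted inequalities are familiar from metric Ramsey theory [3]. Lemma 9 is a matrix counterpart of the circular structure in [15], and the isolated column in Lemma 10 plays the role of a shallow terminal in [5].

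## 2 Preliminaries

We write $X$ for the set of columns of $M$ and identify each row with the set of columns in which it has a 1. The *trace* of a row $R$ on $Y\subseteq X$ is $R\cap Y$, and $M[Y]$ is the submatrix formed by the columns in $Y$. An ordering of $Y$ is *valid* if every trace is an interval, possibly empty. Any two columns have a valid ordering.

Two sets *overlap* if they meet and neither contains the other. A family is *laminar* if no two members overlap, and *nested* if it is a chain under inclusion. Laminar families have valid orderings. A row *cuts* a set if it contains some but not all of its columns.

Submatrices of $t$-local matrices are $t$-local, so $f_t$ is nondecreasing. Block-diagonal matrices show that $f_t(a+b)\le f_t(a)+f_t(b)$.

**Theorem 1 ([14]).** *A matrix has the C1P iff it contains none of the matrices $M_{\mathrm I_k},M_{\mathrm{II}_k},M_{\mathrm{III}_k}$ ($k\ge1$), $M_{\mathrm{IV}}$, and $M_{\mathrm V}$.*

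In the notation of [7], which we use, these have $k+2$, $k+3$, $k+3$, $6$, and $5$ columns. The rows of $M_{\mathrm I_k}$ are the edges of a cycle on its columns. The Tucker matrices with at most four columns are $M_{\mathrm I_2}$ and the following three, given by their rows:

- the *triangle* $M_{\mathrm I_1}$: $ab,\ bc,\ ac$;
- $M_{\mathrm{II}_1}$: $xa,\ xb,\ xac,\ xbc$;
- the *claw* $M_{\mathrm{III}_1}$: $xa,\ xb,\ xc$.

By Dilworth's theorem [6], a preorder without three pairwise incomparable elements is a union of two chains. Also, any $N$ elements of a poset include a chain or an antichain of size at least $\sqrt N$. By the Erdős–Szekeres theorem [8], two linear orders on $N$ elements agree, up to reversal, on at least $\sqrt N$ elements.

Disjoint nonempty column sets, called *blocks*, form a *pure system* if a row that meets two or more blocks cuts none of them.

**Lemma 1.** *Let $Z_1,\dots,Z_k$ be a pure system and $Y\subseteq\bigcup Z_i$. Choose a representative from each nonempty set $Y\cap Z_i$. Then $Y$ has the C1P iff the set of representatives and all sets $Y\cap Z_i$ have the C1P.*

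*Proof.* Necessity is clear. For sufficiency, take a valid ordering of the representatives and replace each of them by a valid ordering of its set $Y\cap Z_i$. □

A *module* is a column set that no row overlaps. A nonempty module and the single columns outside it form a pure system.

## 3 Upper Bounds

**Theorem 2.** *For every $t\ge2$ we have $f_t(ab)\le f_t(a)f_t(b)$. The limit $\alpha_t$ exists, and $f_t(n)\ge n^{\alpha_t}$ for all $n$.*

*Proof.* Let $M$ and $M'$ be $t$-local, with column sets $X$ and $X'$. Form a matrix on $X\times X'$ with the rows $R\times X'$ and $\{x\}\times R'$, for all rows $R$ of $M$, rows $R'$ of $M'$, and $x\in X$. The sets $\{x\}\times X'$ form a pure system. By Lemma 1, the new matrix is $t$-local and has optimum $\operatorname{opt}(M)\operatorname{opt}(M')$.

For fixed $a\ge2$ it follows that $f_t(n)\le f_t(a)^{\lceil\log_an\rceil}$. Hence $\log f_t(n)/\log n$ converges to its infimum over $n\ge2$. □

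**Theorem 3.**

1. *$f_3(n)=3$ for $n\ge3$.*
2. *$f_4(n)\le3\lceil\sqrt n\,\rceil$.*
3. *$\alpha_5\le2/3$.*
4. *$f_t((t+1)^h)\le t^h$ for all $t\ge2$ and $h\ge0$.*

*Proof.* (1) Take the columns $1,\dots,n$ and the rows $\{1,\dots,i\}\cup\{j\}$ for $i<j$. If $a<b<c$, then every row containing $b$ and $c$ contains $a$, so $b,a,c$ is a valid ordering. Any four columns carry a claw centered at the smallest one.

(2) Take the columns $(i,j)$ with $1\le i,j\le r$. The rows are $V_j=\{(i,j):1\le i\le r\}$ and $P_i=\{(i',j):i'\le i,\ 1\le j\le r\}$. Two rows with overlapping traces are of different kinds. This excludes the triangle and the claw, which have three pairwise overlapping rows.

The rows of $M_{\mathrm I_2}$ and of $M_{\mathrm{II}_1}$ overlap in a 4-cycle, so one opposite pair would consist of $P$'s and the other of $V$'s. But opposite rows are disjoint in $M_{\mathrm I_2}$ and nested in $M_{\mathrm{II}_1}$, while the $P$'s are nested and the $V$'s are disjoint. So the matrix is 4-local.

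Let $Y$ have a valid ordering. If $V_j\cap Y$ has columns both inside and outside $P_i$, it contains one of the two neighbors of the interval $P_i\cap Y$. For each $i<r$, this happens for at most two $j$. For each $j$, it happens for at least $|V_j\cap Y|-1$ values of $i$. Hence $|Y|\le r+2(r-1)$.

(3) Let $G$ be a graph of girth at least six. Use its edges as columns, with one row for the edges at each vertex. Any five edges form a union of caterpillars, and listing edges along the spines gives a valid ordering. So the matrix is 5-local. A set with the C1P contains no cycle of $G$, so the optimum is less than $|V(G)|$. Incidence graphs of projective planes have girth six and $|V(G)|=O(|E(G)|^{2/3})$.

(4) The cycle matrix with $t+1$ columns is $t$-local and has optimum $t$. Apply Theorem 2. □

## 4 4-Local Matrices

In this section $M$ is 4-local. We use only that it contains no triangle, no claw, and no $M_{\mathrm{II}_1}$.

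*Definitions and Observations.* For a column $x$, write $a\le_xb$ if every row containing $x$ and $b$ contains $a$. This is a preorder on $X$ in which $x$ is a least element.

**Lemma 2.** *No three columns are pairwise incomparable under $\le_x$. Consequently, $X$ is a union of two sets, on each of which the rows containing $x$ have nested traces.*

*Proof.* Suppose that $a,b,c$ are pairwise incomparable, and consider the traces on $\{a,b,c\}$ of the rows containing $x$. If the singleton $a$ does not occur, then both $ab$ and $ac$ occur, and symmetrically for $b$ and $c$. If two singletons are missing, we obtain a triangle. If exactly one is missing, we obtain $M_{\mathrm{II}_1}$, and if none is missing, a claw.

So $X$ is a union of two chains. On each chain, the rows containing $x$ trace initial segments. □

If $T$ overlaps a row $S$, we call $T\cap S$ its *inner trace* and $T\setminus S$ its *outer trace*. The next lemma expresses the weak compatibility of Bandelt and Dress [2] in these terms.

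**Lemma 3.** *If two rows $T,T'$ overlap a row $S$, then one of the following holds.*

- *(i) Their inner traces are nested and their outer traces are nested.*
- *(ii) Their outer traces are disjoint, and their inner traces are disjoint or cover $S$.*

*Proof.* If the inner traces are incomparable and the outer traces meet, then $S,T,T'$ contain a triangle. This gives (i) when the outer traces are nested.

Suppose that the outer traces are incomparable. If there were columns in both $T\cap T'\cap S$ and $S\setminus(T\cup T')$, the three rows would contain a claw. So the inner traces are disjoint or cover $S$. In either case they are incomparable, and hence the outer traces are disjoint. □

Fix $z\in S$. By Lemma 3, two rows that overlap $S$ and avoid $z$ either satisfy (i) or are disjoint. Such rows are therefore laminar on $S$ and on $X\setminus S$.

**Definition 1.** A *frame* consists of $k\ge2$ disjoint nonempty blocks $Z_1,\dots,Z_k$ arranged in one of two ways.

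- A *ladder* has rows $S_1,\dots,S_{k-1}$ such that $S_i$ traces $Z_1\cup\dots\cup Z_i$ on $U=\bigcup Z_j$.
- A *comb* has further distinct columns $e_1,\dots,e_k$ and rows $T_1,\dots,T_k,S$. On $U=\bigcup Z_j\cup\{e_1,\dots,e_k\}$, the row $T_i$ traces $Z_i\cup\{e_i\}$, and $S$ traces either $\bigcup Z_j$ or $\{e_1,\dots,e_k\}$.

The *value* of a frame is $k^4\min_i|Z_i|$. Let $\Phi$ be the maximum of $n=|X|$ and the values of all frames of $M$.

We show that a frame of value $\Phi$ can be made pure at a cost polynomial in $k$, and that polynomially many of its blocks can then be used together.

**Lemma 4.** *Let $U\subseteq X$, let $S$ be a row, and let $Z$ be a subset of $U\cap S$ or of $U\setminus S$ with $|Z|\ge\Phi/m$, where $m\ge1$. Then some $Z'\subseteq Z$ with $|Z'|\ge\Phi/(8m)^4$ is cut by no row that meets both $U\cap S$ and $U\setminus S$.*

*Proof.* Work in $M[U]$, whose frames are also frames of $M$. We may assume that there is a column $z\in U\cap S$.

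Let $W\subseteq Z$ have size at least $\Phi/\mu$, where $\mu\ge1$. Let $\mathcal G$ be a set of rows such that either (a) their traces on $W$ are nested, or (b) all of them overlap $S$ and avoid $z$. An *atom* is a maximal subset of $W$ that no row of $\mathcal G$ cuts. We claim that some atom has size at least $\Phi/(6\mu^2)$.

The traces of $\mathcal G$ on $W$, together with $W$, form a laminar family. Assign to each atom the smallest member containing it. This assignment is injective, so inclusion induces a partial order on the atoms. Let $a_1\ge a_2\ge\cdots$ be their sizes.

For $j\ge2$, some $k\ge\sqrt j$ of the $j$ largest atoms form a chain or an antichain. A chain is a ladder. An antichain occurs only in case (b), where the associated rows $T_i$ are pairwise disjoint by Lemma 3. Choose $e_i\in T_i$ outside $S$ if $W\subseteq S$, and inside $S$ otherwise. This gives a comb. In both cases $a_jj^2\le a_jk^4\le\Phi$.

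Put $J=\lceil2\mu\rceil\le3\mu$. Then $\sum_{j>J}a_j\le\Phi/J\le\Phi/(2\mu)$. So the $J$ largest atoms contain at least $\Phi/(2\mu)$ columns, which proves the claim.

By Lemma 2, the rows containing $z$ are nested on at least half of $Z$. Case (a) gives a set of size at least $\Phi/(24m^2)$ that none of them cuts. Apply case (b) to this set and to all rows that overlap $S$ and avoid $z$. The resulting atom has size at least $\Phi/(3456m^4)\ge\Phi/(8m)^4$. Every row that meets both $U\cap S$ and $U\setminus S$ belongs to one of the two families treated. □

**Lemma 5.** *Choose a column $z_i$ from each of the $k$ blocks of a frame. Then some $q\ge2$ of these columns have the C1P, where $k\le2q^4$.*

*Proof.* First consider a ladder. Define a graph on $z_2,\dots,z_k$ by joining two columns if they lie in a common row that avoids $z_1$.

Let $1<i<j<l$, and suppose that $z_j$ and $z_l$ are adjacent to $z_i$. The row $S_i$ and the rows witnessing these adjacencies show that $z_1$ is incomparable with both $z_j$ and $z_l$ under $\le_{z_i}$. By Lemma 2, $z_j$ and $z_l$ are comparable. The row $S_j$ rules out $z_l\le_{z_i}z_j$. Hence

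$$\text{every row containing }z_i\text{ and }z_l\text{ contains }z_j.\tag{1}$$

In particular, the later neighbors of each vertex form a clique. Greedy coloring from $z_k$ downwards therefore uses no more colors than the clique number. So there is a clique or an independent set of size at least $\sqrt{k-1}$.

A clique has the C1P by (1). In an independent set, every row with two or more columns contains $z_1$, so half of the set has the C1P by Lemma 2. We may thus take $q\ge\max\{2,\sqrt{k-1}/2\}$, and then $k\le4q^2+1\le2q^4$.

Now consider a comb. Restrict the matrix to the columns $z_i$ and $e_i$, put $Y=\{z_1,\dots,z_k\}$, and fix $z\in S$. The rows fall into three families.

- The rows containing $z$ are nested on a set $Y'\subseteq Y$ with $|Y'|\ge k/2$.
- The rows that avoid $z$ and overlap $S$ are laminar on $Y$.
- Each other row lies in $S$ or is disjoint from $S$. If it meets $Y$, it therefore contains no $e_i$. Two such rows that overlap on $Y$ and share $z_i$ would form a claw with $T_i$. So this family is laminar on $Y$ too.

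Each family has a valid ordering of $Y'$. By two applications of the Erdős–Szekeres theorem, the three orderings agree up to reversal on at least $(k/2)^{1/4}$ columns. These have the C1P, as do any two columns. □

*The Lower Bound.*

**Theorem 4.** *Every 4-local matrix with $n$ columns has at least $n^{1/400}$ columns with the C1P.*

*Proof.* Put $\gamma=1/400$ and use induction on $n$. We may assume that $n\ge2$ and that every singleton is a row. By Lemma 1, it suffices to find a pure system of blocks $Z_i\ne X$ whose representatives have the C1P and which satisfy $\sum|Z_i|^\gamma\ge n^\gamma$.

**Case 1:** Some frame has value at least $n$.

Take a frame of value $\Phi$. Each of its $k$ blocks has size at least $\Phi/k^4$. In a ladder, apply Lemma 4 to the $i$-th block with $S_{i-1}$ and then with $S_i$, whenever these rows exist. In a comb, apply it with $T_i$. In both cases use the set $U$ of Definition 1.

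The shrunken blocks form a pure system, and each has size at least

$$\Phi/\bigl(8(8k^4)^4\bigr)^4=\Phi/(2^{60}k^{64}).$$

Keep the $q$ blocks selected by Lemma 5. Since $k\le2q^4$ and $q\ge2$, each has size at least $n/(2^{124}q^{256})\ge n/q^{400}$. This gives the required inequality.

**Case 2:** Every frame has value less than $n$, so that $\Phi=n$.

A row that cuts $X$ forms a ladder with its complement. Hence every row is *small*, with fewer than $n/16$ columns, or *large*, missing fewer than $n/16$ columns. In particular, singletons are small.

Let $H$ be the intersection of all large rows, with $H=X$ if there are none. A minimal family of large rows with intersection $H$ has at most two members, since three members would contain a triangle. Thus $|H|>7n/8$.

Start with $W=H$ and repeat the following step until $W$ is empty. Choose a small row $S$ that maximizes $r=|S\cap W|$. Lemma 4, with $U=X$ and $m=n/r$, gives a set $Z\subseteq S\cap W$ of size at least $n(r/(8n))^4$ that is cut by no row leaving $S$. Fix $z\in Z$. Every row meeting $Z$ lies in $S$ or contains $z$, and $S$ itself contains $z$. By Lemma 2, the small rows meeting $Z$ therefore cover at most $2r$ columns of $W$. Remove these columns from $W$, and keep $Z$ as a block.

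No small row meets two blocks, and every large row contains all blocks. So the system is pure and its representatives have the C1P. Let $\rho_i<1/16$ be the value of $r/n$ in step $i$. Then $\sum\rho_i\ge7/16$, and

$$|Z_i|^\gamma/n^\gamma\ge(\rho_i/8)^{1/100}\ge8^{-1/100}\sqrt{\rho_i}\ge3\rho_i .$$

Summing over $i$ completes the proof. □

## 5 $t$-Local Matrices with $t\ge6$

In this section $t\ge6$ and $M$ is $t$-local. We discard repeated rows, rows with fewer than two columns, and rows equal to $X$. An *inner row* of a row $S$ is a row properly contained in $S$. A row is *minimal* if it has no inner row.

*Sides and Levels.*

**Lemma 6.** *The rows overlapping a row $S$ can be divided into* left *and* right *rows of $S$ with the following properties. Two rows on the same side satisfy (i) of Lemma 3, and two rows on different sides satisfy (ii). Moreover, $S$ has an ordering in which left rows trace prefixes and right rows trace suffixes.*

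*Proof.* Call two rows overlapping $S$ *related* if their outer traces meet. Let $T,T'$ be unrelated, and let $T''$ also overlap $S$. We show that $T''$ is related to exactly one of $T,T'$.

The inner traces of $T$ and $T'$ are incomparable, so both rows cut some pair of columns of $S$. Add a third column of $S$, if necessary, to obtain a set $I$ that $T''$ cuts as well. Choose $b,b',b''$ in the outer traces of $T,T',T''$, taking each of $b,b'$ in $T''$ if possible.

In a valid ordering of these at most six columns, $I$ is an interval, and each of the three rows extends beyond exactly one of its ends. The rows $T$ and $T'$ use different ends. So $T''$ shares a neighbor of $I$ with one of them. If it were related to both, it would contain $b$ and $b'$ and hence all of $I$, a contradiction.

It follows that being related is an equivalence relation with at most two classes. These are the two sides. By Lemma 3, the inner traces of the left rows and the complements in $S$ of the inner traces of the right rows form one chain. Order $S$ along this chain. □

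The *levels* of $S$ are its maximal subsets that are cut by no row overlapping $S$. The chain above orders them linearly, and exchanging the names of the sides reverses this order. An ordering of a subset of $S$ is *sorted* if it respects the order of the levels. It is *admissible* if, in addition, all inner rows of $S$ trace intervals.

**Lemma 7.** *Let $S$ be a row.*

1. *Any set of at most $t-2$ columns of $S$ has an admissible ordering.*
2. *Suppose that $Y\subseteq X$ has the C1P when the inner rows of $S$ are ignored, and that $Y\cap S$ has an admissible ordering. Then $Y$ has the C1P.*

*Proof.* (1) Let $I$ be such a set. Choose a column $\ell\notin S$ common to all left rows and a column $r\notin S$ common to all right rows, omitting a column if its side is empty. In a valid ordering of $I\cup\{\ell,r\}$, the set $I$ is an interval. No left row contains $r$, and no right row contains $\ell$. So if rows of both sides meet $I$, then $\ell$ and $r$ lie at opposite ends. Up to reversal, left rows therefore trace prefixes of $I$ and right rows trace suffixes. The induced ordering of $I$ is admissible.

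(2) Take an ordering of $Y$ that is valid for the rows other than the inner rows. Then $I=Y\cap S$ is an interval. A row that cuts $I$ and meets $Y\setminus I$ overlaps $S$ and contains exactly one neighbor of $I$. By Lemma 6, two such rows contain the same neighbor iff they are on the same side. After a possible reversal, the left ones contain the preceding neighbor and the right ones the following neighbor. Now replace the ordering of $I$ by the admissible one. □

**Lemma 8.** *Let $\mathcal B$ be a set of minimal rows that contains a row $R_1$ but no left row of $R_1$. Put $D_1=R_1$. Let $D_{i+1}$ consist of the columns outside $D_1\cup\dots\cup D_i$ that share a row of $\mathcal B$ with a column of $D_i$. Then:*

1. *Every nonempty layer $D_i$ with $i\ge2$ lies in a row $R_i\in\mathcal B$ that meets $D_{i-1}$.*
2. *If the sides of $R_i$ are named so that $R_{i-1}$ is a left row, then every row of $\mathcal B$ that meets $D_i$ and $D_{i+1}$ is a right row of $R_i$.*
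3. *List $D_1,D_2,\dots$ in this order, with $D_i$ sorted by the levels of $R_i$. In this ordering of $K=\bigcup D_i$, every row of $\mathcal B$ that meets $K$ is an interval.*

*Proof.* A row of $\mathcal B$ that meets $K$ lies in two consecutive layers. Suppose inductively that $R_i$ exists. By minimality, every other row $R\in\mathcal B$ meeting $D_i$ overlaps $R_i$. For $i=1$, it is a right row by assumption.

Let $i\ge2$. If $R\subseteq D_{i-1}\cup D_i$, then $R\setminus R_i\subseteq D_{i-1}\subseteq R_{i-1}$, so $R$ is a left row. Otherwise $R\setminus R_i\subseteq D_{i+1}$ is disjoint from $R_{i-1}$, so $R$ is a right row.

For every $i$, the rows of $\mathcal B$ meeting $D_i$ and $D_{i+1}$ thus have nested traces on $D_{i+1}$. One with the largest trace serves as $R_{i+1}$. Each of these rows traces a suffix of $D_i$ and a prefix of $D_{i+1}$. By minimality, no row of $\mathcal B$ other than $R_1$ lies in a single layer. □

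*Deleting One of Many Sets.* Give the columns positive weights $w$, and put

$$q=t-4,\qquad p=\frac{\log(q+1)}{\log q},\qquad \|W\|=\Bigl(\sum_{x\in W}w(x)^p\Bigr)^{1/p}.$$

**Observation 1.** *If $D$ is the lightest of $q+1$ disjoint nonempty subsets of $W$, then $w(W\setminus D)\ge\|W\|$.*

*Proof.* Let $\delta=w(D)$. Write $w=w_1+w_2$ with $w_1,w_2\ge0$, where $w_1$ has total weight $\delta$ on each of the $q+1$ sets and vanishes elsewhere. The $\ell_p$-norm of $w_1$ is at most $\delta(q+1)^{1/p}=q\delta$. That of $w_2$ on $W$ is at most $w(W)-(q+1)\delta$. Apply the triangle inequality. □

Call $M$ *connected* if the graph joining columns that share a row is connected.

**Lemma 9.** *If $M$ is connected and all its rows are minimal, then some set $Y$ with the C1P has $w(Y)\ge\|X\|$.*

*Proof.* We may assume that there is a row $R_1$. Apply Lemma 8 to the set $\mathcal B$ of all rows other than the left rows of $R_1$. This gives layers $D_i$, rows $R_i$, and an ordering $\sigma$ of $K$. Exchanging the two sides gives $\mathcal B'$, $K'$, and $\sigma'$.

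A shortest path out of $R_1$ uses one row overlapping $R_1$ and then only rows disjoint from $R_1$. Hence $X=K\cup K'$. Let $O\subseteq K'$ be the union of the outer traces of the left rows of $R_1$.

Suppose that $X$ is partitioned into sets $A,D,B$ such that

- $R_1\subseteq A\subseteq K$, $\ A\cap O=\emptyset$, and $B\subseteq K'$;
- no row of $\mathcal B$ meets both $A$ and $B$.

List $B$ in the reverse order of $\sigma'$, followed by $A$ in the order $\sigma$. A row of $\mathcal B$ that meets $A$ is an interval by the choice of $\sigma$. Any other row of $\mathcal B$ avoids $R_1$, so it belongs to $\mathcal B'$ and is an interval by the choice of $\sigma'$. A left row of $R_1$ traces a suffix of $B$ and a prefix of $A$. So $X\setminus D$ has the C1P.

If $K\cap O=\emptyset$, take $A=K$ and $D=\emptyset$, and we are done. Otherwise let $D_m$ be the first layer meeting $O$. Lemma 6 gives $m\ge3$. The rows $R_3,R_4,\dots$ belong to $\mathcal B'$, consecutive ones meet, and $R_m$ meets $O$. So all layers from $D_3$ on lie in $K'$. For each $2\le j\le m$, we may therefore take $D=D_j$ and $A=D_1\cup\dots\cup D_{j-1}$.

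It remains to bound $m$. Choose $v_m\in D_m\cap O$ and columns $v_i\in D_i$ such that $v_i$ and $v_{i+1}$ share a row of $\mathcal B$. Choose $u\in R_1$ in a left row that contains $v_m$. Suppose that $\{u,v_1,\dots,v_m\}$ has a valid ordering. The columns $v_2,\dots,v_m$ are linked by rows that avoid $R_1$, so they all lie beyond the same end of the interval $\{u,v_1\}$. The neighbor at that end then belongs to both a left row and a right row, which is impossible.

Hence $m\ge t$. There are at least $t-1\ge q+1$ disjoint choices for $D$, and Observation 1 applies. □

A *split* $(A,B)$ of a row $S$ is a partition into two nonempty unions of levels, with all levels of $A$ before those of $B$. An inner row *crosses* the split if it meets both parts.

**Observation 2.** *Let $(A,B)$ be a split of $S$.*

1. *The crossing inner rows are nested on $A$ and nested on $B$.*
2. *Let $R$ be a crossing inner row. Its sides can be named so that sorted orderings of $R$ list $R\cap A$ first, and so that every inner row $R'$ of $S$ overlapping $R$ is either a left row with $R'\setminus R\subseteq A$ or a right row with $R'\setminus R\subseteq B$.*

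*Proof.* Some row $T$ overlapping $S$ has inner trace $A$ or $B$. Every crossing inner row overlaps $T$ and lies on the same side of $T$ as $S$. This proves (1).

For (2), note that $T$ overlaps $R$. If $R'\setminus R$ meets $T$, then $R'$ and $T$ are on the same side of $R$ and have nested outer traces. As $T$ leaves $S$, we get $R'\setminus R\subseteq T$. Otherwise $R'$ is on the opposite side. Name the side of $T$ left if $T\cap S=A$, and right if $T\cap S=B$. □

**Lemma 10.** *Suppose that $M$ has no module $A$ with $2\le|A|<|X|$. Let $S$ be a row whose inner rows are all minimal. Then each level $L$ of $S$ has a subset $L'$ with $w(L')\ge\|L\|$ such that the union of the sets $L'$ has an admissible ordering.*

*Proof.* Fix $L$, and let $P$ and $Q$ be the unions of the earlier and of the later levels. A *$P$-row* is an inner row that meets $P$ and $L$; *$Q$-rows* are defined similarly. Call an ordering of a subset of $L$ *good* if inner rows trace intervals, $P$-rows trace prefixes, and $Q$-rows trace suffixes.

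By Lemma 7(1), an inner row that meets $P$ and $Q$ contains $L$. Good orderings of the sets $L'$ therefore concatenate to an admissible ordering. So we may treat each level separately.

If there is no $P$-row, put $K=\emptyset$. Otherwise, by Observation 2(1), some $P$-row $R_1$ contains the traces on $L\cup Q$ of all $P$-rows. Name its sides by Observation 2(2) for the split $(P,L\cup Q)$. Let $\mathcal B$ consist of $R_1$ and the inner rows that meet $L$ but not $P$. No member of $\mathcal B$ is a left row of $R_1$, so Lemma 8 gives layers $D_i$, rows $R_i$, and an ordering $\sigma$ of $K$.

Every $P$-row other than $R_1$ is a left row of $R_1$. Thus, under $\sigma$, all inner rows trace intervals of $K\cap L$ and all $P$-rows trace prefixes. Moreover, no inner row meets both $K\cap L$ and $L\setminus K$.

**Case 1:** $K\cap Q=\emptyset$.

No $Q$-row meets $K\cap L$. Carry out the mirror construction from $Q$, using only inner rows that meet $L\setminus K$. These avoid $P$ and $K$, and we obtain a set $K'$ with an ordering $\sigma'$.

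An inner row that meets $L\setminus(K\cup K')$ is contained in this set, and no other row cuts $L$. The set is therefore a module and has at most one column. List $K\cap L$ by $\sigma$, then this column if it exists, and then $K'\cap L$ by the reverse of $\sigma'$. This ordering is good, so we take $L'=L$.

**Case 2:** $K\cap Q\ne\emptyset$.

Let $D_m$ be the first layer meeting $Q$. The row $R_m$ crosses the split $(P\cup L,Q)$, and its sides are named as in Observation 2(2) for this split. For $m\ge2$, this holds because $R_{m-1}$ is a left row contained in $P\cup L$. For $m=1$, the opposite naming would list $R_1\cap Q$ first, whereas $R_1\cap P$ comes first.

Hence the columns of $Q$ come last in $D_m$, and Lemma 8(2) gives $D_{m+1}\subseteq Q$. A row of $\mathcal B$ that meets $D_{m+1}$ is a $Q$-row, and every $Q$-row meets $R_m$ by Observation 2(1). So $D_{m+2}=\emptyset$, and $\sigma$ lists all of $K\cap L$ before $K\cap Q$.

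Every $Q$-row either contains $L$, or belongs to $\mathcal B$ and is an interval of $\sigma$ that meets $Q$. So $\sigma$ is good on $K\cap L$. As in Case 1, $L\setminus K$ is a module. If it is empty, we take $L'=L$.

Otherwise $L\setminus K=\{h\}$, where $h$ lies in no inner row. Then $m\ge2$, and all $Q$-rows belong to $\mathcal B$. Choose $x\in R_1\cap P$, columns $v_i\in D_i\cap L$, and $y\in D_m\cap Q$ such that consecutive members of

$$x,\ v_1,\ \dots,\ v_{m-1},\ y$$

share an inner row. A sorted ordering places $h$ between $x$ and $y$, and hence between two consecutive members of this sequence. So these columns together with $h$ have no admissible ordering. Lemma 7(1) gives $m+2\ge t-1$, that is, $m-1\ge q$.

Consider the $q+1$ disjoint subsets $\{h\},D_1\cap L,\dots,D_q\cap L$ of $L$. Deleting $h$ leaves a good ordering. If we delete $D_j\cap L$ instead, we put $h$ in its place. No row of $\mathcal B$ has columns on both sides of $h$. The $P$-rows meet $L$ only in $D_1$, and the $Q$-rows meet only layers with index at least $m-1\ge j$. So this ordering is good as well. Delete the lightest of the $q+1$ sets and apply Observation 1. □

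*The Lower Bound.*

**Theorem 5.** *For $t\ge6$, every $t$-local matrix with positive column weights has a set $Y$ with the C1P and $w(Y)\ge\|X\|$. In particular,*

$$f_t(n)\ge n^{\log(t-4)/\log(t-3)}.$$

*Proof.* We use induction on the number of rows plus columns. A matrix without rows has the C1P, so assume that there is a row.

Suppose that $A$ is a module with $2\le|A|<|X|$. Induction gives a set $Y_A$ for $M[A]$. Delete all but one column of $A$ and give the remaining column weight $w(Y_A)\ge\|A\|$. Apply induction to this matrix. If its solution contains the remaining column, replace that column by $Y_A$. Lemma 1 shows that the result has the C1P.

Now suppose that there is no such module. Then $M$ is connected. If all rows are minimal, Lemma 9 applies. Otherwise choose a smallest row $S$ that has an inner row, and take the sets $L'$ of Lemma 10.

Delete the inner rows of $S$. From each level $L$ keep one column, with weight $w(L')$. The new matrix is smaller and $t$-local, and its norm is at least $\|X\|$. Take its solution, and replace each selected level column by the corresponding set $L'$. The columns of a level are identical outside the inner rows, so the resulting set has the C1P when these rows are ignored. By Lemma 7(2), it has the C1P in $M$. □

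For unit weights, this proof is a polynomial-time algorithm. The smallest module containing two given columns is found by repeatedly adding overlapping rows. There are fewer than $n$ module steps in total, every other reduction deletes a row, and all weights remain integers at most $n$.

**Corollary 1.** *For $t\ge6$ we have $\frac{\log(t-4)}{\log(t-3)}\le\alpha_t\le\frac{\log t}{\log(t+1)}$. Hence $1-\alpha_t=\frac{1+o(1)}{t\ln t}$ as $t\to\infty$.*

This follows from Theorems 3 and 5. When $t$ grows with $n$, the two bounds meet in the limit.

**Corollary 2.** *If $t=t(n)$ satisfies $t\ln t/\ln n\to\lambda\in(0,\infty)$, then $f_t(n)/n\to e^{-1/\lambda}$.*

*Proof.* Theorem 5 gives $f_t(n)/n\ge\exp\bigl(-(1+o(1))\ln n/(t\ln t)\bigr)$.

For the upper bound, put $h=\lfloor\log_{t+1}n\rfloor-1$, so that $(t+1)^h\le n/(t+1)$. Subadditivity and Theorem 3(4) give

$$\frac{f_t(n)}n\le\frac{\lceil n/(t+1)^h\rceil\,t^h}{n}\le\Bigl(1+\frac1{t+1}\Bigr)\Bigl(1-\frac1{t+1}\Bigr)^h .$$

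Finally, $t\to\infty$ and $h/(t+1)\to1/\lambda$. □

## 6 $(*,\Delta)$-Matrices

We return to the setting of [7], now with $t$ independent of $\Delta$.

**Theorem 6.** *Let $\Delta\ge2$.*

1. *For $t\in\{4,5\}$ and $n\ge7\Delta^3$, we have $\ n/(2\Delta)\le f_t(n,\Delta)\le4n/\Delta$.*
2. *For $t\ge6$ and $n\ge\Delta$, we have $\ nf_t(\Delta)/(8\Delta)\le f_t(n,\Delta)\le2nf_t(\Delta)/\Delta$.*

*Proof.* (1) By Lemma 2, each column shares a row with at most $2\Delta-2$ others. A greedy choice gives at least $n/(2\Delta)$ columns, no two of which share a row. These have the C1P.

For the upper bound, take a projective plane of prime order between $\Delta$ and $2\Delta$. Its incidence graph is regular and bipartite, so it has a $\Delta$-regular spanning subgraph. This subgraph has $n_0\le7\Delta^3$ edges and $2n_0/\Delta$ vertices. Apply the construction of Theorem 3(3) to $\lceil n/n_0\rceil\le2n/n_0$ disjoint copies, and delete surplus columns.

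(2) For the upper bound, take $\lceil n/\Delta\rceil$ disjoint copies of a matrix attaining $f_t(\Delta)$, and again delete surplus columns.

For the lower bound, consider the submatrix formed by the distinct inclusion-maximal rows. It is $t$-local, and all its rows are minimal within it. Two columns share one of these rows iff they share a row of $M$.

In each component with at least two columns, choose a row $R_1$ and divide the columns into layers by their distance from $R_1$. As in the proof of Lemma 9, each such layer lies in the union of two layers given by Lemma 8, one for each side of $R_1$. It therefore has at most $2\Delta$ columns. Treat every isolated column as a layer of its own.

In each component keep the even or the odd layers, whichever contain more columns. At least $n/2$ columns remain, and no row meets two of the retained layers. For a layer of size $s\le2\Delta$, subadditivity gives

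$$f_t(\Delta)\le\lceil2\Delta/s\rceil f_t(s)\le(4\Delta/s)f_t(s).$$

So this layer contributes at least $sf_t(\Delta)/(4\Delta)$ columns with the C1P. Sum over the retained layers. □

Since $\alpha_6\ge\log2/\log3>0.63$, passing from five to six columns improves the guarantee from the order $n/\Delta$ to at least the order $n/\Delta^{0.37}$.

## 7 Future Work

We have not determined $\alpha_t$ exactly for any $t\ge4$. The gap is widest for $t=4$ and $t=5$, where our only lower bound is $1/400$. We expect the constructions of Theorem 3 to be optimal there, which would give $\alpha_4=1/2$ and $\alpha_5=2/3$. The proof of Theorem 4 excludes three Tucker matrices, and it would be interesting to know whether excluding only the triangle and the claw already forces polynomial growth. Finally, the same questions can be asked for row deletion, assuming that every $t$ rows have the C1P.

## References

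1. S. Arora, L. Lovász, I. Newman, Y. Rabani, Y. Rabinovich, and S. Vempala. Local versus global properties of metric spaces. *SIAM Journal on Computing*, 41(1):250–271, 2012.
2. H.-J. Bandelt and A. W. M. Dress. A canonical decomposition theory for metrics on a finite set. *Advances in Mathematics*, 92:47–105, 1992.
3. Y. Bartal, N. Linial, M. Mendel, and A. Naor. On metric Ramsey-type phenomena. *Annals of Mathematics*, 162(2):643–709, 2005.
4. K. S. Booth and G. S. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *Journal of Computer and System Sciences*, 13:335–379, 1976.
5. Y. Cao and D. Marx. Interval deletion is fixed-parameter tractable. *ACM Transactions on Algorithms*, 11(3), 2015.
6. R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166, 1950.
7. M. Dom, J. Guo, and R. Niedermeier. Approximability and parameterized complexity of consecutive ones submatrix problems. In *Proc. 4th TAMC*, volume 4484 of *LNCS*. Springer, 2007.
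8. P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.
9. M. T. Hajiaghayi and Y. Ganjali. A note on the consecutive ones submatrix problem. *Information Processing Letters*, 83(3):163–166, 2002.
10. D. Korándi, J. Pach, and I. Tomon. Large homogeneous submatrices. arXiv:1903.06608.
11. T. Nguyen, A. Scott, and P. Seymour. Induced subgraph density. VI. Bounded VC-dimension. arXiv:2312.15572.
12. M. D. Safe. Characterization and linear-time detection of minimal obstructions to concave-round graphs and the circular-ones property. arXiv:1611.02216.
13. A. Scott, P. Seymour, and S. Spirkl. Pure pairs. VII. Homogeneous submatrices in 0/1-matrices with a forbidden submatrix. arXiv:2101.03537.
14. A. C. Tucker. A structure theorem for the consecutive 1's property. *Journal of Combinatorial Theory (B)*, 12:153–162, 1972.
15. P. van 't Hof and Y. Villanger. Proper interval vertex deletion. *Algorithmica*, 65(4):845–867, 2013.
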